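\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\title{Radius allocation in spatial matching:\\ reversal without support separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of service radii in a balanced spatial matching market in dimension $k\ge2$. Ameen and Yu showed that a concentrated allocation beats a more uniform one at small budgets and loses to it at large budgets, provided that it activates a strictly smaller fraction of the supply. We replace this proviso by a necessary and sufficient condition, for bounded allocations ordered by majorization in which the more uniform one has a limiting law whose positive radii are bounded away from zero. In this class, reversal with linear margins occurs exactly when the two allocations differ macroscopically. Without the gap near zero, the ranking can change infinitely often. We also characterize asymptotically optimal allocations at fixed budgets. At every sufficiently small budget, the optimal law is unique and has a single positive radius. At every sufficiently large budget, the uniform allocation is optimal among all allocations if $k\ge3$, and among allocations whose radii are at most a fixed multiple of their average if $k=2$.
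\end{abstract}

\tableofcontents

\section{Introduction}

A platform that dispatches vehicles or drones must decide how far each unit may travel to reach a customer. If range is paid for from a common resource, such as battery charge, this decision is an allocation of service radii under a budget on their sum. Ameen and Yu~\cite{AY} study it in a market with $n$ supply nodes and $n$ demand nodes placed uniformly in $[0,1]^k$. Their reversal theorem says that, for $k\ge2$, concentration is preferable at small budgets and uniformity at large ones.

That theorem assumes \emph{support separation}: the concentrated allocation must switch off a positive fraction of the nodes that the other allocation keeps active. The large-budget comparison is then decided by counting active nodes. This leaves out the simplest comparisons, such as giving every node radius $t$ versus giving half of them $0.9t$ and the rest $1.1t$. Both allocations match almost everyone when $t$ is large, and their ranking depends on the few nodes that are left over. We ask: \emph{does uniformity still win at large budgets when it activates no additional nodes?}

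Our first result is that it does, in every dimension $k\ge2$, provided that the more uniform allocation has a limiting law whose positive radii stay away from zero. Moreover, one threshold works against all more concentrated competitors with a given bound on their radii, however close they are. A counterexample shows that the restriction near zero cannot be deleted.

Our second result concerns optimal allocations. These are found in~\cite{AY} when the average radius tends to zero, and the other regimes are posed there as an open question. We answer it for small fixed budgets in all dimensions $k\ge2$, and for large fixed budgets in dimensions $k\ge3$. For large budgets in the plane, we answer it under a cap on the ratio of the largest radius to the average.

\subsection{Related literature}

\paragraph{Allocation of service ranges.}
The closest work is~\cite{AY}. Before it, Ameen, Sentenac and Yu~\cite{ASY} proved a uniformity principle for a budget on service \emph{volume}. Their proof studies the probability that one additional supply node enlarges the matching, and shows that it is concave in that node's volume. We use the same quantity, but need concavity in the \emph{radius}, which fails at small radii. To pass from one node to a whole allocation, we use the concavity of Poissonized matroid rank, due to Dughmi, Roughgarden and Yan~\cite{DRY}.

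\paragraph{Disordered systems and geometric matching.}
At large radii, regions with spare demand and regions with spare supply behave like the two phases of the random field Ising model. For $k\ge3$ we adapt the coarse-graining of Fisher, Fr\"ohlich and Spencer~\cite{FFS}, and the idea of Ding and Zhuang~\cite{DZ} of flipping the disorder inside a contour. For $k=2$ we use Shor's lower bound for up-right matching~\cite{Shor}; see also~\cite{RT}.

\paragraph{Parallel sets.}
Our geometric estimates refine Kneser's monotonicity for parallel volumes~\cite{Kneser}. The planar argument leads to a one-sided variant of the Minkowski-type perimeter studied by Cesaroni, Dipierro, Novaga and Valdinoci~\cite{CDNV}. The coarea formula, the minimality of half-planes and the convergence to ordinary perimeter that we use have counterparts there.

\subsection{Problem setup}

We keep the model of~\cite{AY}. Fix $k\ge2$. The $2n$ locations are independent and uniform on $[0,1]^k$. Under a deterministic allocation $\sR=(r_1,\dots,r_n)\in[0,\infty)^n$, supply $i$ is adjacent to the demands within distance $r_in^{-1/k}$. Let $\mu_n(\sR)$ be the expected size of a maximum matching, and let $\OPT_n(b)$ be its maximum over allocations with average $b$. A sequence of allocations with average $b$ is \emph{asymptotically optimal} if its value is $\OPT_n(b)-o(n)$.

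The \emph{law} of $\sR$ is $n^{-1}\sum_i\delta_{r_i}$, and convergence of laws means weak convergence. We write $\sR^\downarrow$ for the decreasing rearrangement. We write $\sR\succeq\sQ$ if the partial sums of $\sR^\downarrow$ dominate those of $\sQ^\downarrow$ and the totals agree.

Let $\kappa$ be the volume of the unit ball, and put $g(r)=1-e^{-\kappa r^k}$. By~\cite[Section~3.1]{AY}, $g(r)/r$ attains its maximum $C_*$ at a unique $r_*>0$, and $\kappa r_*^k$ is the positive root of $e^z=1+kz$. Counting the edges that change gives~\cite[Appendix~A.1]{AY}
\begin{equation}\label{eq:lip}
 |\mu_n(\sR)-\mu_n(\sQ)|\le\kappa\sum_i|r_i^k-q_i^k|.
\end{equation}

\subsection{Main results}

\begin{theorem}[Reversal]\label{thm:rev}
Fix $k\ge2$ and $L<\infty$, and let $\sR_n\succeq\sQ_n$ belong to $[0,L]^n$. Suppose that the law of $\sQ_n$ converges to a law $\nu$ with $\nu((0,a))=0$ for some $a>0$. The following are equivalent.
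\begin{enumerate}
\item[(i)] $\liminf_n n^{-1}\|\sR_n^\downarrow-\sQ_n^\downarrow\|_1>0$.
\item[(ii)] There are $0<t_{\rm s}<t_\ell<\infty$ such that
\begin{align*}
 \liminf_n\,n^{-1}\big[\mu_n(t\sR_n)-\mu_n(t\sQ_n)\big]&>0\qquad(0<t<t_{\rm s}),\\
 \limsup_n\,n^{-1}\big[\mu_n(t\sR_n)-\mu_n(t\sQ_n)\big]&<0\qquad(t>t_\ell).
\end{align*}
\end{enumerate}
When they hold, $t_\ell$ can be chosen to depend only on $k$, $L$ and $\nu$.
\end{theorem}

The support separation assumed in~\cite[Theorem~1]{AY} is that, for some $a>0$,
\begin{equation}\label{eq:sep}
 \limsup_n n^{-1}\#\{i:r_{n,i}>0\}<\liminf_n n^{-1}\#\{i:q_{n,i}\ge a\}.
\end{equation}
It implies (i), and it fails whenever all entries of $\sR_n$ are positive. The next result shows that (i) alone does not suffice if $\nu$ has mass arbitrarily close to zero. It also shows that the crossing found in~\cite[Remark~1]{AY} need not be unique.

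\begin{theorem}[Repeated crossings]\label{thm:cross}
Fix $k\ge2$. There are $\sR_n\succeq\sQ_n$ in $[0,1]^n$, with convergent laws and satisfying \textup{(i)}, such that $\lim_n n^{-1}[\mu_n(t\sR_n)-\mu_n(t\sQ_n)]$ takes both signs at arbitrarily large $t$. For every $N$ there is also a pair satisfying~\eqref{eq:sep} for which this limit changes sign at least $N$ times.
\end{theorem}

We next optimize at a fixed average radius $b$.

\begin{theorem}[Optimal allocation at fixed budgets]\label{thm:opt}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k\ge2$. For every sufficiently small $b>0$ there is $r(b)>b$ such that a sequence of allocations with average $b$ is asymptotically optimal if and only if its laws converge to
\[
 \Big(1-\frac b{r(b)}\Big)\delta_0+\frac b{r(b)}\,\delta_{r(b)}.
\]
Moreover, $r(b)\to r_*$ as $b\to0$.
\item[(b)] Let $k\ge3$. For every sufficiently large $b$, a sequence of allocations with average $b$ is asymptotically optimal if and only if its laws converge to $\delta_b$.
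\item[(c)] Let $k=2$ and fix $L\ge1$. The conclusion of \textup{(b)} holds for all $b\ge b_0(L)$ if the optimization is restricted to allocations with entries at most $Lb$.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
The hypotheses of Theorem~\ref{thm:rev} and of~\cite[Theorem~1]{AY} are not nested, since under~\eqref{eq:sep} neither a limiting law nor a gap is needed. Our large-budget thresholds are not explicit. We do not settle intermediate budgets, or whether the cap in Theorem~\ref{thm:opt}(c) can be removed.
\end{remark}

\paragraph{Discussion and comparison to~\cite{AY}.}
The estimates in~\cite{AY} bound the two matching sizes separately. Here their difference can be arbitrarily small at a fixed $t$, so we compare them directly. An extra supply node is wasted exactly when its ball contains no demand that some maximum matching leaves free. We show that the probability of this event is strictly convex in the radius over the relevant range. For $k\ge3$, the reason is that a region without such demands is rare, and is usually barely larger than the ball it contains. In the plane, with all nodes active, such regions can be very large. There, convexity comes from the corners on their boundaries.

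\section{Proof of the reversal theorem}

We work with a Poisson version of the market. Fix a law $\sigma$ on $[0,\infty)$ and $t>0$, and put $T=t^k$. Let $\Omega$ be a large cube, and let $\Omega^+$ be $\Omega$ enlarged by a fixed margin. Supplies form a Poisson process of intensity $T$ on $\Omega$, with independent radii of law $\sigma$. Demands form an independent Poisson process of intensity $T$ on $\Omega^+$. Let $M$ be the maximum matching size.

\begin{lemma}[Limit]\label{lem:limit}
The limit $F_t(\sigma)=\lim_{\Omega}\E M/(T\Vol\Omega)$ exists. If the law of $\sR_n$ converges to $\sigma$, then $\mu_n(t\sR_n)/n\to F_t(\sigma)$.
\end{lemma}

Let $D$ be the set of demands missed by at least one maximum matching. Put $d(z)=\dist(z,D)$ and
\[
 \psi_\Omega(r)=\frac1{\Vol\Omega}\int_\Omega\Prob(d(z)>r)\dd z .
\]
For $r<r'$ we have $0\le\psi_\Omega(r)-\psi_\Omega(r')\le T\kappa(r'^k-r^k)$. Hence $\psi_\Omega$ converges locally uniformly along a subsequence of growing cubes. We call any such limit $\psi$ a \emph{void function} of $\sigma$, and write $p=-\psi'$. Second derivatives are understood as distributions.

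\begin{lemma}[Supergradient]\label{lem:conc}
The function $F_t$ is concave. If $\psi$ is a void function of $\sigma$, then for every law $\rho$,
\begin{equation}\label{eq:super}
 F_t(\rho)\le F_t(\sigma)-\int\psi\dd(\rho-\sigma).
\end{equation}
\end{lemma}

The main work lies in the following lemma. All three lemmas are proved in Appendix~\ref{app:A}.

\begin{lemma}[Convexity]\label{lem:convex}
Let $\nu$ be a law on $\{0\}\cup[a,L]$ whose support contains $a>0$. For all large $T$, there are a void function $\psi$ of $\nu$ and a convex nonincreasing function $\tilde\psi$ on $[0,\infty)$ such that:
\begin{enumerate}
\item[(a)] on $[7a/8,3L/2]$, $\tilde\psi$ is strictly convex and equals $\psi$;
\item[(b)] $\tilde\psi\le\psi$ on $[0,3L/2]$;
\item[(c)] if $k\ge3$ or $\nu(\{0\})>0$, then $\tilde\psi\le\psi$ on $[0,\infty)$.
\end{enumerate}
\end{lemma}

In Theorem~\ref{thm:rev}, (ii) implies (i) by~\eqref{eq:lip}. Assume (i). Then $\nu\ne\delta_0$, and we may take $a$ to be the least positive point in the support of $\nu$. Let $\mathcal R$ be the compact set of limit points of the laws of $\sR_n$. The quantity in (i) is the Wasserstein distance between the two laws, so $\nu\notin\mathcal R$. By majorization, each $\rho\in\mathcal R$ has the same mean as $\nu$, and
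\[
 \Phi(r):=\int(x-r)_+\dd(\rho-\nu)(x)=\int(r-x)_+\dd(\rho-\nu)(x)
\]
is continuous, nonnegative and not identically zero. For Lipschitz convex $f$ on $[0,L]$,
\begin{equation}\label{eq:Phi}
 \int f\dd(\rho-\nu)=\int\Phi\dd f'.
\end{equation}
By Lemma~\ref{lem:limit}, it suffices to determine the sign of $F_t(\rho)-F_t(\nu)$ for all $\rho\in\mathcal R$.

\subsection{Small budgets favor concentration}

This step follows~\cite{AY}. Letting $n\to\infty$ in their Lemma~2 shows that every law $\sigma$ on $[0,L]$ satisfies
\[
 0\le\kappa t^k\int r^k\dd\sigma-F_t(\sigma)\le\kappa^2t^{2k}L^{2k}.
\]
By~\eqref{eq:Phi} and compactness, $\int r^k\dd(\rho-\nu)\ge c_0>0$ on $\mathcal R$. Thus $F_t(\rho)>F_t(\nu)$ whenever $t^k<c_0/(\kappa L^{2k})$.

\subsection{Large budgets favor uniformity}

Take $t$ so large that Lemma~\ref{lem:convex} applies. This requirement involves only $k$, $L$ and $\nu$. Letting $r\downarrow0$ in $\Phi(r)/r\ge0$ gives $\rho(\{0\})\ge\nu(\{0\})$. So $\rho-\nu$ is a nonnegative measure on $[0,a)$, and parts (a) and (b) of the lemma yield
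\[
 \int\psi\dd(\rho-\nu)\ge\int\tilde\psi\dd(\rho-\nu)=\int\Phi\dd\tilde\psi'.
\]
The function $\Phi$ is nondecreasing on $[0,a]$ and vanishes beyond $L$. It is therefore positive somewhere in $[a,L]$, where $\tilde\psi$ is strictly convex. The last integral is then positive, and~\eqref{eq:super} gives $F_t(\rho)<F_t(\nu)$. This proves Theorem~\ref{thm:rev}.

\subsection{Repeated crossings}

We now prove Theorem~\ref{thm:cross}. Let $w_j=2^{-j-1}$ and $\frac12=x_1>x_2>\cdots$, and set
\[
 \nu=\tfrac12\delta_0+\sum_{j\ge1}w_j\delta_{x_j},\qquad
 \rho=\tfrac12\delta_0+\sum_{j\ge1}\tfrac{w_j}2\big(\delta_{x_j/2}+\delta_{3x_j/2}\big).
\]
Assigning $2\lfloor nw_j/2\rfloor$ coordinates to level $j$ gives vectors $\sR_n\succeq\sQ_n$ with these limits. Let $\nu_j,\rho_j$ be the laws obtained by keeping only level $j$, rescaled to $x_j=1$, and moving all other mass to zero. By Theorem~\ref{thm:rev}, $F_s(\rho_j)-F_s(\nu_j)$ is positive at some $s=s_j$ and negative at some $s=s_j'>s_j$.

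Take $s\in\{s_j,s_j'\}$ and $t=s/x_j$, and work at unit intensity. By~\eqref{eq:lip}, the effect of the levels after $j$ vanishes as $x_{j+1}/x_j\to0$. The levels before $j$ have radii at least $h=sx_{j-1}/(2x_j)$. Fix a maximum matching for level $j$, and tile space by cubes of diameter $h$. Level $j$ uses no more demands in a cube than it has supplies within distance $3s/2$ of that cube. Since $\sum_iw_i=\frac12$, with probability tending to one as $h\to\infty$ enough demands remain for all earlier-level supplies in the cube. Therefore
\[
 F_t(\rho)=\sum_{i<j}w_i+F_s(\rho_j)+o(1)
 \qquad\text{as }x_j/x_{j-1}\to0\text{ and }x_{j+1}/x_j\to0,
\]
and likewise for $\nu$. If the ratios $x_{j+1}/x_j$ are small enough, the scales $s_1/x_1<s_1'/x_1<s_2/x_2<\cdots$ tend to infinity, and the sign of $F_t(\rho)-F_t(\nu)$ alternates along them.

For the second assertion, stop at level $N+1$, and split that level into the radii $0$ and $2x_{N+1}$ instead. Then~\eqref{eq:sep} holds, and the argument still applies to $j\le N$.

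\section{Proof of the optimal allocation theorem}

\subsection{The limiting problem}

The laws of allocations with average $b$ are tight, and their limit points have mean at most $b$. Conversely, every law with mean at most $b$ is such a limit: use its lower quantiles and give the unused budget to one node. By Lemma~\ref{lem:limit},
\begin{equation}\label{eq:program}
 \lim_n\frac{\OPT_n(b)}n=\max\Big\{F_1(\sigma):\int r\dd\sigma\le b\Big\},
\end{equation}
and a sequence is asymptotically optimal exactly when all its limit laws are maximizers.

\subsection{Analysis of small budgets}

The next lemma is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:small}
Let $T=1$, let $\psi$ be a void function of a law with mean at most $b\le1$, and put $\varphi=1-\psi$. Then $g(r)-\kappa C_*br^k\le\varphi(r)\le g(r)$. On each compact interval $J\subset(0,\infty)$, we have $\varphi''\le g''+C_Jb^{1/6}$.
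\end{lemma}

Since $e<1+k$, we have $\kappa r_*^k>1$, and hence $g''(r_*)<0$. Choose a compact interval $J$ with $r_*$ in its interior, on which $g''<0$. There is $c_J>0$ with $g(r)\le(C_*-c_J)r$ outside $J$. Let $b$ be small and let $\sigma$ be a maximizer in~\eqref{eq:program}.

Put $b'=b-\int_Jr\dd\sigma\ge0$. Let $\sigma_1$ consist of $\sigma|_J$, an additional mass $b'/r_*$ at $r_*$, and the remaining mass at zero. For $b\le\min J$ this is a law with mean $b$. Apply~\eqref{eq:super} with a void function of $\sigma_1$. Lemma~\ref{lem:small} gives
\[
 F_1(\sigma)-F_1(\sigma_1)\le(C_*-c_J)b'-(C_*-\kappa C_*br_*^{k-1})b'.
\]
For small $b$ this forces $b'=0$. Thus $\sigma$ has mean $b$ and is supported on $\{0\}\cup J$.

Now let $\sigma_2$ be obtained by moving the mass of $\sigma$ in $J$ to its barycenter. For small $b$, the function $\varphi$ belonging to $\sigma_2$ is strictly concave on $J$. By~\eqref{eq:super} and Jensen's inequality, $F_1(\sigma)<F_1(\sigma_2)$ unless $\sigma=\sigma_2$. Every maximizer therefore has exactly one positive radius. By concavity the average of two maximizers is a maximizer, so this radius $r(b)$ is unique. Since $J$ can be arbitrarily short, $r(b)\to r_*$. This proves part (a).

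\subsection{Analysis of large budgets}

Divide all radii by $b$. We must show that $F_b(\rho)<F_b(\delta_1)$ for every $\rho\ne\delta_1$ with mean at most one, where $\rho$ is supported on $[0,L]$ if $k=2$. Apply Lemma~\ref{lem:convex} with $\nu=\delta_1$ and $t=b$, taking $L=1$ if $k\ge3$. A supporting line of $\tilde\psi$ at $1$ has nonpositive slope and touches $\tilde\psi$ only at $1$. Hence $\int\psi\dd\rho\ge\int\tilde\psi\dd\rho>\psi(1)$, and~\eqref{eq:super} proves parts (b) and (c).

\begin{thebibliography}{CDNV17}
\bibitem[ASY26]{ASY} T.~Ameen, F.~Sentenac and S.~H.~Yu. A uniformity principle for spatial matching. arXiv:2601.13426, 2026.
\bibitem[AY26]{AY} T.~Ameen and S.~H.~Yu. Distance flexibility in spatial matching: the value of concentration. arXiv:2609.36361, 2026.
\bibitem[CDNV17]{CDNV} A.~Cesaroni, S.~Dipierro, M.~Novaga and E.~Valdinoci. Minimizers for nonlocal perimeters of Minkowski type. arXiv:1704.03195, 2017.
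\bibitem[DRY11]{DRY} S.~Dughmi, T.~Roughgarden and Q.~Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. arXiv:1103.0040, 2011.
\bibitem[DZ21]{DZ} J.~Ding and Z.~Zhuang. Long range order for random field Ising and Potts models. arXiv:2110.04531, 2021.
\bibitem[FFS84]{FFS} D.~S.~Fisher, J.~Fr\"ohlich and T.~Spencer. The Ising model in a random magnetic field. \emph{J.\ Statist.\ Phys.} 34:863--870, 1984.
\bibitem[Giu84]{Giusti} E.~Giusti. \emph{Minimal Surfaces and Functions of Bounded Variation}. Birkh\"auser, 1984.
\bibitem[Kne51]{Kneser} M.~Kneser. \"Uber den Rand von Parallelk\"orpern. \emph{Math.\ Nachr.} 5:241--251, 1951.
\bibitem[LP86]{LP} L.~Lov\'asz and M.~D.~Plummer. \emph{Matching Theory}. North-Holland, 1986.
\bibitem[RT88]{RT} W.~T.~Rhee and M.~Talagrand. Exact bounds for the stochastic upward matching problem. \emph{Trans.\ Amer.\ Math.\ Soc.} 307:109--125, 1988.
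\bibitem[Sho86]{Shor} P.~W.~Shor. The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica} 6:179--200, 1986.
\end{thebibliography}

\appendix

\section{Supplemental proofs for the reversal theorem}\label{app:A}

\subsection{Proofs of Lemmas~\ref{lem:limit} and~\ref{lem:conc}}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Rescale the unit cube to have volume $n/T$. In either model, setting the radii above $h$ to zero changes the normalized matching size by at most $\sigma([h,\infty))+o(1)$. Round the other radii down to a grid of mesh $\eta$ whose positive points are not atoms of $\sigma$. The edge count behind~\eqref{eq:lip} bounds the resulting change by $O_{h,T}(\eta)$. So we may assume that there are finitely many radii, with convergent frequencies.

The two models can then be coupled to differ by $o(n)$ nodes in expectation, and the margin also holds $o(n)$ nodes. Without the margin, $\E M$ is superadditive over disjoint cubes and is at most $T\Vol\Omega$. Packing a large cube with copies of a fixed one shows that the normalized expectation converges to its supremum.
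\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We follow~\cite{DRY}. Condition on the demands, and classify supplies by their neighborhoods. The finitely many types have independent Poisson counts, with means $x_i$ that are linear in $\sigma$. The matching size is the rank function of a matroid on the supplies.

The derivative $\partial_i\partial_j\E M$ is the expected second difference of $M$ when one new supply of type $i$ and another of type $j$ are added. This difference is $-1$ if the two new elements are parallel non-loops after the existing supplies are contracted, and is $0$ otherwise. This relation on types is symmetric and transitive. So the matrix of second differences is minus a direct sum of all-ones blocks and a zero block, and $\E M$ is concave in $x$.

A new supply increases $M$ exactly when it has a neighbor in $D$. The tangent inequality at $\sigma$, divided by $T\Vol\Omega$, is therefore the finite-volume form of~\eqref{eq:super}. Now let $\Omega$ grow.
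\end{proof}

\subsection{The second derivative of a void function}

For a finite set $D\subset\R^k$, define a measure $\omega_D$ on the facets of its Voronoi diagram. On the facet between $y$ and $y'$, it has density $|y-y'|/d(z)$ with respect to surface measure.

\begin{lemma}\label{lem:geom}
Let $h\ge0$ be smooth with compact support in $(0,\infty)$. Then
\begin{equation}\label{eq:div}
 \int h'(d)\dd z=\int h(d)\dd\omega_D-(k-1)\int\frac{h(d)}d\dd z .
\end{equation}
If $h$ is supported in $(r,\infty)$ and $U$ is a component of $\{d>r\}$ with diameter at most $r/3$, then
\begin{equation}\label{eq:smallhole}
 \int_Uh(d)\dd\omega_D\ge2(k-1)\int_U\frac{h(d)}d\dd z .
\end{equation}
\end{lemma}

\begin{proof}
On the Voronoi cell of $y$, let $u=(z-y)/d$. The field $h(d)u$ has divergence $h'(d)+(k-1)h(d)/d$. On the facet shared with $y'$, the outward normal component of $u$ is $\alpha=|y-y'|/(2d)$, and the same holds for the field $u'$ of $y'$. Summing the divergence theorem over the cells gives~\eqref{eq:div}.

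For~\eqref{eq:smallhole}, place the origin in $U$ and use the field $\one_Uh(d)(z-\langle z,u\rangle u)$. On $U$, its divergence is
\[
 (k-1)h(d)\big(1-\langle z,u\rangle/d\big)\ge\tfrac23(k-1)h(d).
\]
Its two outward fluxes on a facet sum to $-\alpha h(d)\langle z,u+u'\rangle\le2\alpha h(d)\,r/3$. Hence $r\int_Uh(d)\dd\omega_D\ge2(k-1)\int_Uh(d)\dd z$. Finally, $d>r$ on $U$.
\end{proof}

Along the cubes defining $\psi$, we have $\E\int h(d)\dd z/\Vol\Omega\to\int hp$. Applying this to $h'$ shows that the normalized expectation of the left side of~\eqref{eq:div} tends to $\int h\psi''$. Dropping the term with $\omega_D$ gives Kneser's monotonicity:
\begin{equation}\label{eq:kneser}
 p(r)/r^{k-1}\ \text{ is nonincreasing}.
\end{equation}

\subsection{Circuits and contours}

For the rest of Appendix~\ref{app:A}, $\nu$ is as in Lemma~\ref{lem:convex}, $\bar q$ is its mean, and supplies of radius zero are discarded. Constants $c,C$ do not depend on $T$ or $\Omega$. We always let $\Omega$ grow first and then take $T$ large. Tile $\R^k$ by cubes of diameter $a/8$, called \emph{cells}. We take $\Omega$ to be a union of cells, with margin $L$. For a union of cells $\Lambda$, let $|\Lambda|$ be its number of cells.

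Write $N(X)$ for the neighborhood of $X$. A \emph{circuit} is a minimal demand set $X$ with $|N(X)|<|X|$. Let $A$ be the set of supplies with no neighbor in $D$. We use three standard facts from the Dulmage--Mendelsohn decomposition~\cite{LP}.
\begin{enumerate}
\item[(M1)] $D$ is the union of the circuits. Each circuit is connected through common neighbors, hence by steps of length at most $2L$.
\item[(M2)] Every maximum matching matches the demands outside $D$ into $A$. The set $D$ maximizes $|X|-|N(X)|$; equivalently, $D\cup A$ is a maximum independent set.
\item[(M3)] If a demand set $X$ can be matched into a set of supplies that have no neighbors outside $X$, then $X\cap D=\emptyset$.
\end{enumerate}
We also use the Chernoff bound for independent Poisson variables,
\begin{equation}\label{eq:chernoff}
 \Prob\big(\mathrm{Poi}(\lambda)\le\mathrm{Poi}(\lambda')\big)\le\exp\big(-(\sqrt\lambda-\sqrt{\lambda'})^2\big)\qquad(\lambda\ge\lambda').
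\end{equation}

Let $V\subset\Omega$ be a union of cells. Link two faces of $\partial V$ if their distance is at most $30L$, and call the resulting classes \emph{contours}.

\begin{lemma}\label{lem:contour}
Each contour $\gamma$ is the boundary of a union of cells $\Lambda_\gamma\subset\Omega$. Within distance $20L$ of $\gamma$, the set $V$ agrees either with $\Lambda_\gamma$ (an \emph{outer} contour) or with its complement (an \emph{inner} contour). Moreover, $\one_V=\sum_\gamma\pm\one_{\Lambda_\gamma}$, with the plus sign for outer contours.
\end{lemma}

\begin{proof}
Faces that touch belong to the same contour. So the lattice gradient of $\one_V$, restricted to $\gamma$, has zero circulation around every elementary square. It is therefore the gradient of an integer-valued function $u_\gamma$ that vanishes on the connected set $\Omega^c$, and $\one_V=\sum_\gamma u_\gamma$.

The $20L$-neighborhood of $\gamma$ is connected and meets no other contour, so $\one_V-u_\gamma$ is constant there. Every value of $u_\gamma$, including $0$, is taken next to $\gamma$. Its range is thus $\{0,1\}$ or $\{0,-1\}$.
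\end{proof}

Let $\mathcal A_m(f)$ be the family of finite unions of cells whose boundary is a single contour with $m$ faces, one of which is the given face $f$. It has at most $C^m$ members, each of diameter at most $Cm$. The next lemma is a version of the coarse-graining in~\cite{FFS}.

\begin{lemma}\label{lem:chain}
Let $Y(\Lambda)$ be random variables indexed by finite unions of cells, with $Y(\emptyset)=0$ and
\begin{equation}\label{eq:incr}
 \Prob\big(|Y(\Lambda)-Y(\Lambda')|>sTv\big)\le Ce^{-cs^2Tv}\qquad(0<s\le1,\ v\ge|\Lambda\triangle\Lambda'|).
\end{equation}
For fixed $\eps\in(0,1)$ and all large $T$,
\[
 \Prob\Big(\max_{\Lambda\in\mathcal A_m(f)}|Y(\Lambda)|>\eps Tm\Big)\le
 \begin{cases}\exp(-cTm^{1/4}),&k\ge3,\\ \exp(-cT/\log^2T),&k=2,\ m\le T^{15}.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\Lambda_j$ be the union of the dyadic blocks of side $2^j$ cells that are more than half filled by $\Lambda$. In a box with sides of order $2^j$, the isoperimetric inequality bounds the smaller of $\Lambda$ and its complement by $C2^j$ times the number of faces of $\partial\Lambda$ inside the box. This has two consequences. First, $|\Lambda_j\triangle\Lambda|\le C2^jm$. Second, two adjacent blocks on opposite sides of $\partial\Lambda_j$ together contain at least $c2^{j(k-1)}$ faces of $\partial\Lambda$. Thus $\partial\Lambda_j$ has at most $N_j=\lfloor Cm2^{-j(k-1)}\rfloor$ block faces. If $j_*$ is the last index with $N_j\ge1$, then $\Lambda_{j_*+1}=\emptyset$.

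Attach to each block face a nearby face of $\partial\Lambda$, and list the block faces along a tour of a spanning tree of $\partial\Lambda$ started at $f$. The successive displacements have total length at most $Cm$. Hence $\Lambda_j$ takes at most
\[
 C^{N_j}\binom{Cm+kN_j}{kN_j}\le e^{C(j+1)N_j}
\]
values as $\Lambda$ ranges over $\mathcal A_m(f)$.

Write $Y(\Lambda)=\sum_{j\le j_*}[Y(\Lambda_j)-Y(\Lambda_{j+1})]$. If $\sum_j\eps_j\le\eps$, then~\eqref{eq:incr} bounds the probability in the lemma by
\[
 C\sum_{j\le j_*}\exp\big(C(j+1)m2^{-j(k-1)}-c\eps_j^2Tm2^{-j}\big).
\]
For $k\ge3$, take $\eps_j=\eps2^{-j/4}/10$ and use $2^{j_*}\le Cm^{1/2}$. For $k=2$, take $\eps_j=\eps/(j_*+1)$ and use $j_*\le C\log T$ and $2^{j_*}\le Cm$. In both cases the negative term dominates for large $T$ and gives the stated bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:convex} when $k\ge3$ or $\nu(\{0\})>0$}

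Let $W$ be the set of cells in $\Omega$ at distance more than $a/2$ from $D$. Link two such cells if their distance is at most $10L$, and call the classes \emph{clusters}. Every supply in $A$ lies in a cell of $W$. A cell in $W$, or adjacent to one, contains no point of $D$. By (M2), if $V$ is a union of clusters, then
\begin{equation}\label{eq:cluster}
 \text{the demands outside $D$ within distance $5L$ of $V$ can be matched into $A\cap V$.}
\end{equation}

\begin{lemma}[Large clusters are rare]\label{lem:rare}
For every $\beta$ there is $M_0$ such that, for large $T$, the expected number of cells in clusters with more than $M_0$ cells is at most $e^{-\beta T}|\Omega|+o(|\Omega|)$.
\end{lemma}

\begin{proof}
\emph{Case 1: $\nu(\{0\})>0$.} By~\eqref{eq:cluster}, a cluster contains at least as many supplies of positive radius as demands. For a given set of $v$ cells, this has probability at most $e^{-cTv}$ by~\eqref{eq:chernoff}. At most $C^v$ linked sets of $v$ cells contain a given cell. Sum over $v>M_0$.

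\smallskip
\emph{Case 2: $k\ge3$ and $\nu=\delta_a$.} We use the idea of~\cite{DZ}. Let $Y(\Lambda)$ be the change in the size of a maximum independent set when the roles of supply and demand are exchanged in $\Lambda\cap\Omega$. The exchange preserves the law of the market, so $Y(\Lambda)-Y(\Lambda')$ has the law of $Y(\Lambda\triangle\Lambda')$. Condition on all locations, and on the roles outside $\Lambda\triangle\Lambda'$. The variable $Y(\Lambda\triangle\Lambda')$ then has mean zero, and it changes by at most two when one role is changed. The bounded differences inequality and a Poisson tail bound give~\eqref{eq:incr}.

Let $V$ be the cluster of a given cell. By Lemma~\ref{lem:contour}, some outer contour $\gamma$ of $V$ encloses that cell. No link of $V$ can leave $\Lambda_\gamma$, since $V=\Lambda_\gamma$ near $\gamma$. Thus $V\subset\Lambda_\gamma$, and $\gamma$ has $m\ge c|V|^{1-1/k}$ faces.

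We claim that $D\cup A$ stays independent after the exchange in $\Lambda_\gamma$. Two of its points within distance $a$ have the same role. If both are in $D$, the segment joining them is within $a/2$ of $D$, so it avoids $W$. If both are in $A$, the segment is at distance more than $\sqrt3a/2$ from $D$, so it lies in one cluster. In either case it does not cross $\gamma$, and the two points still share a role after the exchange.

Near $\gamma$, a point of $D\cup A$ is a supply exactly when it lies in $\Lambda_\gamma$. After the exchange, all these points are demands. We may therefore add to the independent set all demands in the cells just outside $\gamma$, none of which is in $D$. So $Y(\Lambda_\gamma)$ is at least their number. There are at least $m/(2k)$ such cells. For a small fixed $\eps$, they contain more than $\eps Tm$ demands, simultaneously over $\mathcal A_m(f)$, except with probability $e^{-cTm}$. The contour has a face within distance $Cm$ of the given cell. Lemma~\ref{lem:chain} now gives
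\[
 \Prob(|V|>M_0)\le\sum_{m\ge cM_0^{1-1/k}}Cm^ke^{-cTm^{1/4}},
\]
which suffices.

\smallskip
\emph{Case 3: $k\ge3$, $\nu(\{0\})=0$, and $\nu$ is not a point mass.} There is no symmetry now. Instead we show that isolated supplies outnumber the demands in small circuits, which makes supply effectively scarce.

Extend both Poisson processes to $\R^k$. Let $X$ be a circuit of bounded diameter that meets a given cell. Take a grid of cubes of diameter $\eta<a$, let $U$ be the union of those meeting $X$, and write $\Vol U=\kappa w^k$. A supply of radius $q$ within distance $q-\eta$ of $U$ is a neighbor of $X$. So these supplies are fewer than the demands in $U$. For a fixed $U$, the Brunn--Minkowski inequality, Jensen's inequality and~\eqref{eq:chernoff} bound the probability of this by
\[
 \exp\Big(-T\kappa\big[(w+\bar q-\eta)^{k/2}-w^{k/2}\big]^2\Big).
\]
The number of possible sets $U$ does not depend on $T$. The bracket is at least $(\bar q-\eta)^{k/2}$, and it tends to infinity with $w$ because $k\ge3$. For $\eta=a/2$, (M1) shows that $w$ tends to infinity with the diameter of $X$. Put $\beta'=2(\beta+\kappa L^k+1)$. We can therefore fix $K$ so that, for every fixed $K'$,
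\begin{align}
 \Prob(\text{the cell meets a circuit of diameter}\le K)&\le e^{-T\kappa\bar q^{\,k}+o(T)},\label{eq:c1}\\
 \Prob(\text{the cell meets a circuit of diameter in }(K,K'])&\le e^{-\beta'T}.\label{eq:c2}
\end{align}

Delete every supply that is isolated in the extended market, and every demand that lies in one of its circuits of diameter at most $K$. By (M1), this can only shrink $D$ and enlarge the clusters. So it suffices to treat the pruned market, to which $D$ and $W$ now refer.

Let $\zeta$ be the expected number of surviving demands minus surviving supplies in a cell of the extended market. Choose $q_0<\bar q$ with $\nu([a,q_0])>0$. Isolated supplies have intensity at least $cTe^{-T\kappa q_0^k}$. Together with~\eqref{eq:c1}, this gives $\zeta\ge e^{-T\kappa L^k}$ for large $T$.

Let $Y(\Lambda)$ be the number of surviving supplies minus surviving demands in $\Lambda$, plus $\zeta|\Lambda|$. The number $Z$ of deletions of either kind in a cell is bounded by the number of points in it, and $\Prob(Z\ne0)\le e^{-cT}$. By Cauchy--Schwarz, $\E[Z^2e^{\lambda Z}]\le1$ for some fixed $\lambda>0$. So the centered cell counts of survivors have moment generating function at most $e^{CT\lambda^2}$ for small $|\lambda|$. They have a fixed range of dependence. Splitting the cells into finitely many independent families gives~\eqref{eq:incr} for $Y$, and also for the centered number of surviving demands.

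Let $V$ be the union of the clusters with more than $M_0$ cells. For a contour $\gamma$ of $V$, let $n_\gamma$ count the surviving demands in the cells outside $V$ that have a face in $\gamma$. By~\eqref{eq:cluster} and Lemma~\ref{lem:contour},
\begin{equation}\label{eq:bias}
 \zeta|V|\le\sum_\gamma\big(\pm Y(\Lambda_\gamma)-n_\gamma\big).
\end{equation}
Consider contours with $m$ faces through a given face $f$. As in Case~2, Lemma~\ref{lem:chain} and a union bound for $n_\gamma$ show that the term in~\eqref{eq:bias} is nonpositive, except with probability $Ce^{-cTm^{1/4}}$. The $L^2$ norm of $\max_{\mathcal A_m(f)}|Y|$ is at most $CTm^k$. By Cauchy--Schwarz, for a large fixed $m_0$ the contours with $m\ge m_0$ contribute at most $e^{-\beta'T}|\Omega|$ in expectation.

Choose $M_0$ larger than the number of cells enclosed by any contour with $m<m_0$. Such a contour $\gamma$ is then inner, since an outer contour encloses a whole cluster. A cell of $\Lambda_\gamma$ next to $\gamma$ is adjacent to $V$ but is not in $V$, so it is not in $W$. There is thus a point of $D$ within $a/2$ of it. Near $\gamma$, the complement of $\Lambda_\gamma$ is $V$ and contains no point of $D$. By (M1), a whole circuit lies in $\Lambda_\gamma$. Unless $\gamma$ is within a fixed distance of $\partial\Omega$, it is also a circuit of the extended market. Having survived, it has diameter in $(K,Cm_0]$. By~\eqref{eq:c2} and Cauchy--Schwarz, these contours contribute at most $CTe^{-\beta'T/2}|\Omega|+o(|\Omega|)$. Dividing~\eqref{eq:bias} by $\zeta$ completes the proof.
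\end{proof}

We can now find the exponential order of $\psi$. Define
\[
 G(r)=\Big(\int_{q>0}(r-q)_+^k\dd\nu(q)\Big)^{1/k},\qquad I(r)=\kappa\big(r^{k/2}-G(r)^{k/2}\big)^2 .
\]
We have $G(r)<r$, and $G$ is Lipschitz with constant $\nu((0,\infty))^{1/k}$. Differentiating shows that $I$ is strictly increasing if $k\ge3$ or $\nu(\{0\})>0$.

\begin{lemma}\label{lem:ldp}
Uniformly for $r\in[3a/4,3L]$, we have $\psi(r)=e^{-TI(r)+o(T)}$. Moreover, the expected fraction of cells that meet a component of $\{d>r\}$ with diameter more than $r/3$ has upper limit at most $e^{-TI(c_kr)+o(T)}$, where $c_k>1$ depends only on $k$.
\end{lemma}

\begin{proof}
\emph{Upper bounds.} Suppose that a given cell, far from $\partial\Omega$, contains a point $z$ with $d(z)>r$. The cell belongs to a cluster $V$. By Lemma~\ref{lem:rare} with $\beta>I(6L)$, we may assume that $|V|\le M_0$. Let $U$ be the union of $B(z,r)$ and the service balls of $A\cap V$. For the second assertion, include also a ball $B(z',r)$ with $d(z')>r$ and $|z-z'|=r/7$. Define $c_k\in(1,2)$ so that the union of these two balls has volume $\kappa(c_kr)^k$.

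Let $U_\eta$ be the union of the cubes of a grid of diameter $\eta$ that lie in $U$, and write $\Vol U_\eta=\kappa w^k$. Then $w\ge r-O(\eta)$ in the first case, and $w\ge c_kr-O(\eta)$ in the second. The set $U$ contains no point of $D$. By~\eqref{eq:cluster}, the demands in $U_\eta$ are at most as many as the supplies $(s,q)$ with $B(s,q-\eta)\subset U_\eta$. For a fixed $U_\eta$, the Brunn--Minkowski inequality bounds the expected number of these supplies by $T\kappa G(w+\eta)^k$. The number of possible sets $U_\eta$ does not depend on $T$, and $w$ is bounded. Apply~\eqref{eq:chernoff}, let $T\to\infty$, and then let $\eta\to0$.

\emph{Lower bound.} Place the origin far from $\partial\Omega$. Partition $B(0,(1-\eta)r)$ into finitely many pieces of diameter at most $\eta a$. To a supply $(s,q)$ with $|s|<r-q$, assign the target $sr/(r-q)$. If the target lies in a piece, it is within $(1-\eta)q$ of $s$, so the supply reaches the whole piece.

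The numbers of targets in the pieces are independent and Poisson. For a piece of volume $v$, the mean is $\vartheta Tv$, where $\vartheta=(G(r)/r)^k$. By Stirling's formula, the numbers of targets and demands in that piece both equal $\lfloor\sqrt\vartheta\,Tv\rfloor$ with probability $e^{-Tv(1-\sqrt\vartheta)^2+o(T)}$. Require this in every piece, and require that the remaining shell of $B(0,r)$ contain no demand. Then (M3) gives $D\cap B(0,r)=\emptyset$. The probability is at least $e^{-T(I(r)+C\eta)+o(T)}$. Let $\eta\to0$. Uniformity in $r$ follows from the monotonicity of $\psi$.
\end{proof}

We finish the proof of Lemma~\ref{lem:convex} in the present case. Choose $\eta\in(0,L/2)$ so that $I(c_kr)\ge I(r+\eta)+c$ for all $r\in[3a/4,2L]$. Let $h\ge0$ be a test function supported in $(r,r+\eta)$. Let $U^*$ be the union of the components of $\{d>r\}$ with diameter more than $r/3$. Lemma~\ref{lem:geom} gives
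\[
 \int h'(d)\dd z\ge(k-1)\int\frac{h(d)}d\dd z-2(k-1)\int_{U^*}\frac{h(d)}d\dd z .
\]
The integral of $h(d)$ over a cell is at most $C\|h\|_1$ times the number of demands within $3L$ of it. Truncating that number at $T^2$ costs at most $e^{-T^2}$ in expectation. By Lemma~\ref{lem:ldp}, the last term therefore has normalized expectation at most $\|h\|_1e^{-TI(c_kr)+o(T)}$. On the other hand,~\eqref{eq:kneser} and Lemma~\ref{lem:ldp} give
\[
 p(u)\ge c\big(\psi(u)-\psi(3L)\big)\ge e^{-TI(r+\eta)+o(T)}\qquad(r<u<r+\eta).
\]
Hence $\psi''\ge cp>0$ on $(3a/4,2L)$ for large $T$.

Define $\tilde\psi$ by extending $\psi$ from $[7a/8,3L/2]$ along its left and right tangents. Convexity gives $\tilde\psi\le\psi$ on $[3a/4,2L]$. On $[0,3a/4]$, convexity and Lemma~\ref{lem:ldp} give
\[
 \tilde\psi\le17\psi(13a/16)\le\psi(3a/4)\le\psi .
\]
They also show that the right tangent has slope at most $-2\psi(3L/2)/L$, because $\psi(7L/4)\le\psi(3L/2)/2$. Thus $\tilde\psi\le0$ beyond $2L$. This proves (a)--(c).

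\subsection{Proof of Lemma~\ref{lem:convex} when $k=2$ and $\nu(\{0\})=0$}

Put $\eps_0=10^{-4}a$. Call a cell \emph{flat} if there is a set $H$, equal to a closed half-plane, $\emptyset$ or $\R^2$, with the following property. In the disc of radius $20L$ about the center of the cell, every point of $D$ is within $\eps_0$ of $H$, and every point of $H$ is within $\eps_0$ of $D$. The next lemma is proved in Appendix~\ref{app:flat}.

\begin{lemma}\label{lem:flat}
A cell of $\Omega$ at distance at least $C$ from $\partial\Omega$ is flat with probability at least $1-e^{-cT}$.
\end{lemma}

Call a cell \emph{good} if it is flat and has at most $CT$ nodes within distance $3L$, for a suitable large $C$. Let $Z$ be the sum, over all other cells, of the squared number of demands within $3L$. Then $\E Z\le e^{-cT}|\Omega|+o(|\Omega|)$. Unless stated otherwise, $r\in(a/5,2L)$ below.

\paragraph{Step 1: $p$ is not too small.}
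We use the following result~\cite{Shor,RT}. Take two independent samples of $N$ uniform points in a square. Match as many points as possible of the first sample to points of the second that lie above them and to their right. The expected number of unmatched points is at least $cN^{1/2}(\log N)^{3/4}$.

The fluctuations of this number, and the effect of Poissonization, are $O(N^{1/2})$. Consider a square of side $\ell=\exp(T^{3/4})$ well inside $\Omega$. By Hall's theorem, with probability $1-o(1)$ it contains a region above a monotone curve in which demands outnumber supplies by at least $c\ell T^{17/16}$. With probability $1-o(1)$, all cells near the square are good. Passing to the $L$-neighborhood of the region then adds only $O(\ell T)$ nodes. So the square contains a circuit, and hence a point of $D$.

In the same way, the square contains a minimal set of supplies that violates Hall's condition. By (M3), these supplies are at distance more than $a$ from $D$. Flatness then gives a point nearby with $d\ge4L$. On the segment joining it to the point of $D$, there is a point with $d=r+L/2$. The open disc of radius $L/2$ about that point lies in $\{r<d<r+L\}$. Thus $\psi(r)-\psi(r+L)\ge c\ell^{-2}$, and~\eqref{eq:kneser} gives
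\begin{equation}\label{eq:plow}
 p(r)\ge\exp(-3T^{3/4}).
\end{equation}

\paragraph{Step 2: there are few components.}
Let $P$ be the perimeter of $\{d\le r\}$. Let $n_+$ be its number of components, and let $n_-$ be the number of bounded components of its complement. At most $P/T^7$ components have diameter more than $T^7$.

If a point of $D$ lies in a flat cell, then every point of $D$ within $2L$ of it belongs to the same component, because $H$ is convex. By (M1), each component therefore contains either a point of $D$ in a cell that is not good, or a whole circuit.

Suppose that a circuit of diameter at most $T^7$ meets a given cell far from $\partial\Omega$. Let $V$ be the union of the cells it meets, and let $Y$ count demands minus supplies. All supplies in $V$ or in adjacent cells are neighbors of the circuit. So $Y(V)$ exceeds the number of supplies in the adjacent cells. Except with probability $e^{-cT}$, every cell within distance $2T^7$ has at least half its expected number of supplies. By Lemma~\ref{lem:contour}, some contour with $m\le T^{15}$ faces then has $|Y(\Lambda_\gamma)|>\eps Tm$, for a fixed $\eps>0$. Lemma~\ref{lem:chain} bounds the probability of this by $e^{-cT/\log^2T}$. The points of $D$ in one cell lie in one component, so
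\begin{equation}\label{eq:nplus}
 n_++Z\le T^{-7}P+Z',\qquad\E Z'\le\exp(-T^{4/5})|\Omega|+o(|\Omega|),
\end{equation}
for a random variable $Z'$ that does not depend on $r$.

\paragraph{Step 3: corners give convexity.}
For all but finitely many $r$, the set $\{d=r\}$ consists of $n_++n_-$ disjoint closed curves made of circular arcs. At each corner, let $\theta\in(0,\pi)$ be the angle between the directions to the two nearest points of $D$. Summing the turning angles gives
\begin{equation}\label{eq:GB}
 P/r-\sum\theta=2\pi(n_+-n_-).
\end{equation}
Along a Voronoi edge, $\omega_D$ has density $2\sin(\theta/2)$, and $d$ varies at rate $\cos(\theta/2)$. By the coarea formula,~\eqref{eq:div} becomes
\[
 \int h'(d)\dd z=\int h(r)\,\mathcal K(r)\dd r,\qquad\mathcal K=\sum2\tan(\theta/2)-P/r .
\]
The curves meet at most $C(P+n_++n_-)$ cells, so they have at most $CT^2(P+n_++n_-)+Z$ corners. Use $2\tan(\theta/2)\ge\theta+\theta^3/12$ and $\theta^3\ge T^{-6}\theta-T^{-9}$. With~\eqref{eq:GB} and~\eqref{eq:nplus}, for large $T$ we obtain
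\[
 \mathcal K\ge cT^{-6}P-7n_+-Z\ge c'T^{-6}P-7Z'.
\]
Take normalized expectations, and absorb the last term using~\eqref{eq:plow}. This gives
\begin{equation}\label{eq:planar}
 \psi''\ge cT^{-6}p>0\qquad\text{on }(a/5,2L).
\end{equation}
Define $\tilde\psi$ by extending along tangents as before. It remains to prove $\tilde\psi\le\psi$ on $[0,a/4]$.

\paragraph{Step 4: small radii.}
Let $r_0\in[0,a/4]$ and $r\in(a/3,a/2)$, and put $s=r-r_0$. Let $z$ be a point of $\{d=r\}$ in a good cell. Let $u_1,u_2$ be the unit vectors from $z$ to its nearest points in $D$, with $u_1=u_2$ if $z$ is not a corner. Let $u$ be a unit vector in the angle between them. We claim that, for $0<\lambda<r$, the unique point of $\{d\ge r\}$ nearest to $z+\lambda u$ is $z$.

Otherwise there is $w\ne0$ with $d(z+w)\ge r$ and $|w-\lambda u|\le\lambda$. Then
\[
 2r\max_i\langle w,u_i\rangle\le|w|^2\le2\lambda\langle w,u\rangle .
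\]
So $\langle w,u\rangle>\max_i\langle w,u_i\rangle$, which forces $w$ to point into the angle between $u_1$ and $u_2$. By flatness, $\dist(z,H)$ is within $\eps_0$ of $r$, and both $u_i$ are within angle $0.04$ of the inward normal of $H$. The first inequality now gives $|w|\ge1.9r$, and the second gives $|w|<2r$. Hence $z+w\in H$ and $d(z+w)\le\eps_0$, a contradiction.

By the claim, the segments $\{z+\lambda u:0<\lambda<s\}$ are disjoint and lie in $\{r_0<d<r\}$. They sweep out area $s-s^2/(2r)$ per unit length of arc, and area $\theta s^2/2$ at a corner. The omitted arcs and corners, in cells that are not good, account for at most $CZ$. By~\eqref{eq:GB},
\[
 \Vol\{r_0<d<r\}\ge sP-\pi s^2n_+-CZ .
\]
Integrate against a test function of $r$, take normalized expectations, and use~\eqref{eq:plow} and~\eqref{eq:nplus}. For almost every $r$, we obtain
\[
 \psi(r_0)\ge\psi(r)+(s-CT^{-7})p(r).
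\]
By~\eqref{eq:planar}, the absolute slope of the left tangent at $7a/8$ is at most $(1-cT^{-6})p(r)$. Also $\tilde\psi(r)\le\psi(r)$ and $s\ge a/12$. Therefore
\[
 \tilde\psi(r_0)\le\psi(r)+s(1-cT^{-6})p(r)\le\psi(r_0)
\]
for large $T$. This completes the proof of Lemma~\ref{lem:convex}.

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

Center the cell at the origin, and divide the counting measures of demands and supplies by $T$. Outside an event of probability $e^{-cT}$, they lie in any prescribed vague neighborhood of $\mathrm dx$ and $\mathrm dx\,\nu(\mathrm dq)$, provided that $\partial\Omega$ is far enough away. It therefore suffices to consider deterministic configurations whose normalized measures converge vaguely to these limits, and to show that the cell is eventually flat.

Pass to a subsequence along which $\dist(\cdot,D)$ converges locally uniformly to $\dist(\cdot,X)$, for a closed and possibly empty set $X$. We must show that $X$ is $\emptyset$, $\R^2$ or a half-plane.

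\paragraph{Step 1: properties of $X$.}
Let $X^q$ be the closed $q$-neighborhood of $X$. For an upper semicontinuous $u:\R^2\to[0,1]$, put
\[
 e_u(x)=\int\Big[\max_{|y-x|\le q}u(y)-u(x)\Big]\dd\nu(q),
\]
and write $e_X$ when $u=\one_X$. We claim that
\begin{equation}\label{eq:min}
 \int(e_u-e_X)\dd x\ge0\qquad\text{whenever $u=\one_X$ outside a bounded set.}
\end{equation}
By the layer-cake formula, it suffices to treat $u=\one_{X'}$ with $X'$ closed. Take a large disc containing $X\triangle X'$ well inside it. In that disc, replace $D$ by all demands in the open $\eta$-neighborhood of $X'$. By (M2), this does not increase $|D|-|N(D)|$. Divide by $T$, pass to the limit, and let $\eta\to0$. Since positive level sets of a distance function have zero area, this gives~\eqref{eq:min}.

By (M2), every demand outside $D$ lies in a service ball free of $D$. In the limit we obtain the \emph{disc property}: every point outside $X$ lies in a closed disc of radius $a$ whose interior misses $X$. The same then holds for points of $\partial X$. It follows that
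\begin{equation}\label{eq:dens}
 \text{$e_X=1$ on a disc of radius $a/2$ touching any given point of $\partial X$.}
\end{equation}

For a unit vector $v$, define the deficit
\[
 \Delta_v^X(x)=\int\big[\one_{X^q}(x)-\one_X(x-qv)\big]\dd\nu(q)\ \ge0 .
\]
If $\Delta_v^X=0$ almost everywhere, then $X^q-qv\subset X$ for some $q\ge a$. By iteration, $x\in X$ implies $B(x-jqv,jq)\subset X$ for all $j$. So $X$ is $\emptyset$, $\R^2$ or a half-plane with outer normal $v$.

This has a stable version. For every $\eps>0$ there are $R,\eta>0$ such that every closed set $X$ with the disc property satisfies
\begin{equation}\label{eq:stable}
 x\in X,\ \int_{B(x,R)}\Delta_v^X\le\eta
 \quad\Longrightarrow\quad
 \{y\in B(x,10L):\langle y-x,v\rangle\le-\eps\}\subset X .
\end{equation}
Indeed, take a limit of counterexamples centered at $x$, with $R\to\infty$ and $\eta\to0$. By Fatou's lemma it has zero deficit, so it contains the half-plane below $x$. But it misses an open disc whose closure contains a point strictly below $x$, which is impossible.

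\paragraph{Step 2: the large-scale limit.}
Comparing $X$ with its union with the closed disc of radius $K$ gives $\int_{B(0,K)}e_X\le CK$ for $K\ge1$. Put $u_K(x)=\one_X(Kx)$ and $\mathsf e_K=Ke_X(Kx)\dd x$. The measures $\mathsf e_K$ are locally bounded. For $|y|\le a$,
\[
 |\one_X(x+y)-\one_X(x)|\le e_X(x)+e_X(x+y).
\]
So translating $u_K$ by $y$ changes it by $O(|y|+1/K)$ locally in $L^1$. Along a sequence $K\to\infty$, we therefore have $u_K\to\one_E$ locally in $L^1$ and $\mathsf e_K\to\mathsf e$ vaguely.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, and let $\xi$ be a smooth vector field with $|\xi|\le1$. A change of variables gives
\[
 \int\chi\dd\mathsf e_K\ge K\iint\chi(x)\big[u_K(x+q\xi(x)/K)-u_K(x)\big]\dd x\dd\nu(q)\longrightarrow-\bar q\int_E\dive(\chi\xi).
\]
Thus $E$ has locally finite perimeter, and $\mathsf e\ge\bar q\,|\nabla\one_E|$.

For the opposite bound, let $\phi$ be smooth with values in $[0,1]$, and let $w=\chi\phi+(1-\chi)u_K$. Then
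\begin{align*}
 w(y)-w(x)={}&\chi(y)[\phi(y)-\phi(x)]+(1-\chi(y))[u_K(y)-u_K(x)]\\
 &+[\chi(y)-\chi(x)][\phi(x)-u_K(x)].
\end{align*}
Apply~\eqref{eq:min} to $w(\cdot/K)$ and let $K\to\infty$. We obtain
\[
 \int\chi\dd\mathsf e\le\bar q\int\chi|\nabla\phi|+\bar q\int|\nabla\chi|\,|\phi-\one_E| .
\]
Let $\phi$ run through mollifications of $\one_{E'}$, where $E'=E$ outside $\{\chi=1\}$. Then $\int\chi\dd\mathsf e\le\bar q\int\chi\dd|\nabla\one_{E'}|$. Hence $\mathsf e=\bar q\,|\nabla\one_E|$, and $E$ minimizes perimeter under compact perturbations. In the plane, such a set is $\emptyset$, $\R^2$ or a half-plane, up to a null set~\cite[Chapter~17]{Giusti}.

\paragraph{Step 3: comparison with a half-plane.}
Suppose first that $0\notin\partial E$. Then $\mathsf e$ vanishes near the origin. By averaging, there is a square $S=[-s,s]^2$, with $s$ a small multiple of $K$, such that $e_X$ has integral $o(1)$ within $5L$ of $\partial S$. By~\eqref{eq:dens}, $X$ either contains or misses the $3L$-neighborhood of $\partial S$. Fill or empty $S$ accordingly. Then~\eqref{eq:min} shows that $e_X=0$ almost everywhere on $S$. Letting $K\to\infty$, we find that $X$ is $\emptyset$ or $\R^2$.

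Otherwise, choose coordinates with $E=\{x_2<0\}$, and put $v=(0,1)$. The computation in Step~2, with $\xi=-v$, shows that $\Delta_v^X$ has integral $o(K)$ over $[-3K,3K]^2$. Fix a small $\eps>0$, and take $R$ from~\eqref{eq:stable}. By averaging, choose $s\in[K,2K]$ so that $S=[-s,s]^2$ has three properties:
\begin{itemize}
\item $\Delta_v^X$ has integral $o(1)$ within distance $R+3L$ of $\partial S$;
\item $e_X$ has integral $o(1)$ within distance $5L$ of the top and bottom sides;
\item $X\triangle E$ has area $o(K)$ within distance $5L$ of $\partial S$.
\end{itemize}
By~\eqref{eq:dens}, $X$ misses the $3L$-neighborhood of the top side and contains that of the bottom side. Let $\lambda_\pm$ be the greatest height of a point of $X$ in the strip $\{|x_1\mp s|\le3L,\ |x_2|\le s\}$. Repeated use of~\eqref{eq:stable} shows that $X$ contains the part of this strip below $\lambda_\pm-\eps$. The third property then gives $\lambda_\pm=o(K)$.

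Let $H$ be the closed half-plane below the line through $(\pm s,\lambda_\pm)$. Its outer normal $v_K$ tends to $v$. Put $X'=(H\cap S)\cup(X\setminus\operatorname{int}S)$. Within $3L$ of $\partial S$, the sets $X'$ and $H$ differ only within $2\eps$ of $\partial H$. So $\Delta_{v_K}^{X'}$ has integral at most $C\eps$ over the $L$-neighborhood of $S$. Outside that neighborhood, it equals $\Delta_{v_K}^X$. Since translations preserve area,~\eqref{eq:min} gives
\[
 0\le\int(e_{X'}-e_X)=\int\big(\Delta_{v_K}^{X'}-\Delta_{v_K}^X\big)\le C\eps-\int_S\Delta_{v_K}^X .
\]
Let $K\to\infty$ and then $\eps\to0$. We obtain $\Delta_v^X=0$ almost everywhere, and Step~1 completes the proof.

\section{Supplemental proof for the optimal allocation theorem}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:small}}

Let $\Pi$ be the set of all demands. Since $D\subset\Pi$, we have $\varphi\le g$. Every point of $\Pi\setminus D$ is matched to a non-isolated supply. So, writing $\sigma$ for the law of the radii,
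\[
 \E|\Pi\setminus D|\le\Vol\Omega\int g\dd\sigma\le C_*b\Vol\Omega .
\]
A ball that meets $\Pi$ but not $D$ contains a point of $\Pi\setminus D$. This gives the lower bound on $\varphi$.

Now let $h\ge0$ be a test function supported in $J$. We compare~\eqref{eq:div} for $D$ with the same identity for $\Pi$, whose distance function is $d_\Pi$ and whose void function is $1-g$. Call a pair of demands \emph{marked} if their distance is at most $2\max J$ and at least one is outside $D$. By Cauchy--Schwarz, the expected number of marked pairs is at most $Cb^{1/2}\Vol\Omega$.

If $h(d(z))\ne0$ and $d(z)\ne d_\Pi(z)$, then the point of $D$ nearest to $z$ belongs to a marked pair. Hence
\[
 \int\frac{h(d)}d\dd z\le\int\frac{h(d_\Pi)}{d_\Pi}\dd z+C\|h\|_1\,\#\{\text{marked pairs}\}.
\]
A Voronoi facet of $\Pi$ between two points of $D$ is contained in a facet of $D$, with the same distance and density. So the only part of $\int h(d_\Pi)\dd\omega_\Pi$ that can be lost comes from marked pairs. Polar coordinates on the bisector show that a pair at distance $2u$ contributes at most $\int h(r)w(r,u)\dd r$, where
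\[
 w(r,u)=Cu\,(r^2-u^2)^{(k-3)/2}\one_{\{u<r\}} .
\]
The singularity of $w^{3/2}$ is at worst $(r-u)^{-3/4}$, which is integrable. So the sum of $w^{3/2}$ over all pairs has expectation at most $C\Vol\Omega$, uniformly for $r\in J$. By H\"older's inequality, the sum of $w$ over marked pairs has expectation at most $Cb^{1/6}\Vol\Omega$.

Taking normalized expectations in~\eqref{eq:div} now gives
\[
 \int h\psi''\ge-\int hg''-C_Jb^{1/6}\|h\|_1,
\]
which is the asserted bound on $\varphi''$.

\end{document}
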